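# Regret of Scalable Thompson Sampling using a Reflected Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) from an approximate Gaussian process (GP) posterior retains the regret guarantee of exact TS, as shown by Vakili, Moss, Artemev, Dutordoir and Picheny. The usual proofs of such bounds show that a sample is optimistic with constant probability, and then convert this probability into a bound on regret. We give a proof that needs neither step. We compare the sample with its reflection about the mean, use the definition of a maximizer, and take an expectation. This proves their main theorem, for every batch size and every approximation it covers, with the leading constant reduced from 30 to 3. We also give a direct proof of its application to sparse GPs.

## 1 Introduction

Thompson sampling [2] optimizes an unknown function by querying the maximizers of random functions drawn from a model. With a GP model, it has regret guarantees for objectives in a reproducing kernel Hilbert space (RKHS) [3]. Exact GP computations become expensive as data accumulate, which has motivated sparse variational models [4] and decoupled sampling [5]. The main result of Vakili et al. [1, Theorem 1] bounds the regret of batch TS from any approximate GP in terms of the errors in its mean and standard deviation.

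The difficulty in this result is that regret depends on the uncertainty at the optimum, whereas only the uncertainty at the queried points can be summed. The standard remedy starts from a lower bound on the probability of an optimistic sample. One line of work then divides the points into saturated and unsaturated ones, and passes through the least uncertain unsaturated point [6, 3, 7, 8]. The proof in [1] follows this line, with a further case distinction for an underestimated variance. A second line conditions another copy of the sample on being optimistic and well concentrated [9, 10]. A third combines the Cantelli and Gaussian Poincaré inequalities [11]. The analysis in [12] avoids optimism, but needs a smooth, strongly convex action set.

Closest to our work, Kitamura, Liu and Szepesvári [13] obtain a simple analysis for linear bandits by changing the algorithm. They replace the Gaussian perturbation by its absolute value, which gives optimism in expectation (see also [14]). We show that the absolute value is already available in the analysis of the unmodified algorithm. If $X$ maximizes $\mu+\xi$ and $X'$ maximizes $\mu-\xi$, then at every point $x$,

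$$\mu(x)+|\xi(x)|\le \mu(X)+|\xi(X)|+2|\xi(X')|. \tag{1}$$

For a centred Gaussian $\xi$, the expectation of the left side is an upper confidence bound. The expectation of the right side involves only the queried point, because $\xi$ and $-\xi$ have the same law. Comparing two samples at the maximizer of one of them goes back to [9], and sign symmetry is used in [10] to bound the probability of optimism. We have not seen (1) used to dispense with that probability.

Our contributions are as follows. First, we use (1) to prove the main theorem of [1] with smaller constants. The whole proof, including the two classical estimates it shares with earlier work, is in Appendices A.1 and A.2. Second, as a separate application, we recover the guarantee for decoupled sampling by a projection argument.

## 2 Problem Formulation

Let $f$ be an unknown function on a compact set $\mathcal X\subset\mathbb R^d$, with a maximizer $x^*$. In round $t=1,\dots,T$, the learner chooses $x_{t,1},\dots,x_{t,B}$ and observes $y_{t,b}=f(x_{t,b})+\eta_{t,b}$. Its regret is

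$$R(T,B;f)=\mathbb E\sum_{t=1}^T\sum_{b=1}^B\big(f(x^*)-f(x_{t,b})\big). \tag{2}$$

**Assumption 1.** The $\eta_{t,b}$ are i.i.d., independent of the learner's internal randomness, and satisfy $\mathbb E e^{h\eta_{t,b}}\le e^{h^2R^2/2}$ for some $R>0$ and all $h\in\mathbb R$.

Let $H_k$ be the RKHS of a kernel $k$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $k_x=k(\cdot,x)$.

**Assumption 2.** $\|f\|\le\mathcal B$, and $k(x,x)\le1$ for all $x$.

In particular $|f|\le\mathcal B$, so no query has regret above $2\mathcal B$.

## 3 Gaussian Processes and Sparse Models

### 3.1 Exact Models

List the data from the first $t$ rounds as $(x_i,y_i)_{i\le tB}$, and let $\tau>0$ be the noise variance of the model. Define

$$V_t=I+\tau^{-1}\sum_i k_{x_i}\otimes k_{x_i},\qquad \langle g,h\rangle_t=\langle g,V_th\rangle=\langle g,h\rangle+\tau^{-1}\sum_i g(x_i)h(x_i).$$

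By the Woodbury identity, the usual posterior mean and variance are

$$\mu_t=\tau^{-1}V_t^{-1}\sum_i y_ik_{x_i},\qquad \sigma_t^2(x)=\langle k_x,V_t^{-1}k_x\rangle\le 1. \tag{3}$$

Cauchy–Schwarz gives $|g(x)|\le\sigma_t(x)\|g\|_t$ for all $g\in H_k$.

The maximal information gain is $\gamma_s=\sup_A\frac12\log\det(I+\tau^{-1}K_A)$. Here $A$ ranges over lists of $s$ points, with repetition allowed, and $K_A$ is the kernel matrix of $A$. Thus $\det V_t\le e^{2\gamma_{tB}}$.

### 3.2 Sparse Variational Models with Inducing Points or Features

This subsection is not needed for Theorem 1. Suppose $k(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$ is a Mercer expansion, so that the $\sqrt{\lambda_j}\phi_j$ form an orthonormal basis of $H_k$.

A sparse model is built from linearly independent functions $\mathbf e=(e_1,\dots,e_m)^\top$. For inducing points $z_j$ these are $e_j=k_{z_j}$, and for inducing features they are $e_j=\lambda_j\phi_j$. Let $P$ be the orthogonal projection of $H_k$ onto their span $U$. Put $K=[\langle e_i,e_j\rangle]$ and $G=[\langle e_i,e_j\rangle_t]$. The optimal variational law of the inducing variables [4] is $\mathcal N(\mathbf m_t,\mathbf S_t)$, with

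$$\mathbf m_t=\tau^{-1}KG^{-1}\sum_i y_i\,\mathbf e(x_i),\qquad \mathbf S_t=KG^{-1}K. \tag{4}$$

## 4 Scalable Thompson Sampling (S-GP-TS)

After round $t$, the learner holds an approximate GP with mean $\tilde\mu_t$, covariance $\tilde k_t$ and standard deviation $\tilde\sigma_t$. In round $t$, it draws $B$ independent samples with mean $\tilde\mu_{t-1}$ and covariance $\alpha_t^2\tilde k_{t-1}$. The query $x_{t,b}$ maximizes the $b$-th sample over a predetermined set $D_t\subset\mathcal X$ of $N_t$ points. Ties are broken by any fixed rule.

Theorem 1 allows any approximate GP. The examples studied in [1] are two decoupled sampling rules, adapted from [5]. With scale $\alpha$, both can be written as

$$\tilde f=\mathbf e^\top K^{-1}\mathbf m_t+\alpha\big[\mathbf e^\top K^{-1}(\mathbf u-\mathbf m_t)+g-Pg\big],\qquad g=\sum_{j\le M}w_j\sqrt{\lambda_j}\phi_j. \tag{5}$$

Here $\mathbf u\sim\mathcal N(\mathbf m_t,\mathbf S_t)$ and the $w_j\sim\mathcal N(0,1)$ are independent. For inducing features, $M\ge m$.

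## 5 Regret Analysis of S-GP-TS

We state the general bound first, and then apply it to rule (5).

### 5.1 Regret Bounds for a General Approximation

The following assumptions are those of [1]. They hold for all $t\ge1$ and $x\in\mathcal X$, with deterministic constants.

**Assumption 3 (standard deviation).** $\sigma_t(x)/\underline a_t-\epsilon\le\tilde\sigma_t(x)\le\bar a\,\sigma_t(x)+\epsilon$, where $1\le\underline a_t\le\underline a$, $\bar a\ge1$ and $\epsilon\ge0$.

**Assumption 4 (mean).** $|\tilde\mu_t(x)-\mu_t(x)|\le c_t\sigma_t(x)$, where $0\le c_t\le c$.

**Assumption 5 (discretization).** The value of $f$ at the point of $D_t$ nearest to $x$ is within $1/t^2$ of $f(x)$, and $N_t\le Ct^{2d}$.

Put $R_\tau=R/\sqrt{\min(1,\tau)}$ and

$$u_t(\delta)=\mathcal B+R_\tau\sqrt{2(\gamma_{tB}+1+\log(1/\delta))},\qquad \tilde u_t(\delta)=\underline a_t\big(u_t(\delta)+c_t\big).$$

The next lemma is the classical confidence bound [15, 3], transferred to the approximate model as in [1].

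**Lemma 1.** *Fix $t\ge1$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, $\|f-\mu_t\|_t\le u_t(\delta)$ with probability at least $1-\delta$. On this event, Assumptions 3 and 4 give $|f-\tilde\mu_t|\le\tilde u_t(\delta)(\tilde\sigma_t+\epsilon)$ throughout $\mathcal X$.*

**Theorem 1.** *Under Assumptions 1–5, run S-GP-TS with deterministic positive scales satisfying $\alpha_t\ge2\tilde u_{t-1}(1/t^2)$ for $t\ge2$. Let $b_t=\sqrt{2\log(N_tt^2)}$, $\beta_t=\alpha_t(b_t+\frac12)$ and $\beta=\max_{t\le T}\beta_t$. Then*

$$R(T,B;f)\le 3\bar a\beta B\sqrt{\frac{2T\gamma_T}{\log(1+1/\tau)}}+3\beta\epsilon TB+4B\mathcal B+B. \tag{6}$$

Theorem 1 of [1] is the case $\alpha_t=2\tilde u_t(1/t^2)$, read with the two conventions that its proof uses implicitly:

- The confidence bound imported from [3] is stated for $\tau=1+2/T$. For this value, and for every $\tau\ge1$, we have $R_\tau=R$, and our $\tilde u_t$ is exactly that of [1].
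- The sequences $\underline a_t$, $c_t$ and $N_t$ are treated as nondecreasing, since [1] applies $\tilde u_t$ to model $t-1$ and bounds $\beta_t$ by $\beta_T$. Their $\alpha_t$ then meets our condition, and $\beta=\beta_T$.

Appendix B shows that neither convention can simply be dropped from the statement in [1]. Our formulation needs neither.

Every term of (6) is at most its counterpart in [1], where the coefficients $3\beta,\,3\beta,\,4,\,1$ are $30\beta_T,\ 31\beta_T+\alpha_T,\ 15,\ 2$. Since $b_T=O(\sqrt{d\log T})$, we also recover the asymptotic form

$$R(T,B;f)=O\Big(\underline aBR\sqrt{d(\gamma_{TB}+\log T)\log T}\,\big(\bar a\sqrt{T\gamma_T}+\epsilon T\big)\Big).$$

### 5.2 Accuracy of Decoupled Sampling

The proof of Theorem 1 uses the approximation only through a confidence interval and an upper bound on $\tilde\sigma_t$. For rule (5), we verify these directly, using the RKHS view of sparse GPs found in [18, 19]. Define

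$$\delta_M=\sum_{j>M}\lambda_j\sup_x\phi_j(x)^2,\qquad \theta_t=\sum_{i\le tB}\|k_{x_i}-Pk_{x_i}\|^2.$$

**Proposition 1.** *Let $\tilde\mu_t$ and $\tilde\sigma_t$ be the mean and standard deviation of (5) with $\alpha=1$. If Assumption 2 holds, $\theta_t\le\tau$ and $tB\delta_M\le\tau$, then throughout $\mathcal X$,*

$$\tilde\sigma_t\le\sqrt3\,\sigma_t,\qquad |f-\tilde\mu_t|\le\big(\|f-\mu_t\|_t+5\mathcal B\big)\big(\tilde\sigma_t+\sqrt{\delta_M}\big).$$

### 5.3 Application to Matérn and Squared Exponential Kernels

As in [1, 20], inducing points are drawn from a law within total variation distance $\epsilon_0$ of the determinantal process that weights each set of $m$ past queries by its kernel determinant. If the $k_{x_i}$ span at most $m$ dimensions, we take a basis among them.

**Theorem 2.** *Under Assumptions 1, 2 and 5, use rule (5) with $\alpha_t=2(u_t(1/t^2)+5\mathcal B)$ and $TB\delta_M\le\tau$. For inducing features, suppose $TB\delta_m\le\tau$. For inducing points, suppose $T^2B((m+1)\delta_m+\epsilon_0)\le\tau$. Then*

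$$R(T,B;f)=O\big(B\sqrt{\gamma_T\gamma_{TB}T\log T}\big).$$

The tail estimates used in [1] are $\delta_m=O(m^{-2\nu/d})$ for Matérn kernels with $\nu>d/2$, and $\delta_m=O(e^{-m^{1/d}})$ for the squared exponential (SE) kernel. We take these as hypotheses, since deriving them from eigenvalue decay requires control of the eigenfunctions. For fixed $B$ and $\epsilon_0=o(T^{-2})$, sufficiently large multiples of the following values satisfy Theorem 2. None has larger order than the corresponding entry in [1, Table 1].

| Kernel | $m$ (inducing points) | $m$ (inducing features) | $M$ |
|---|---|---|---|
| Matérn | $T^{2d/(2\nu-d)}$ | $T^{d/(2\nu)}$ | $T^{d/(2\nu)}$ |
| SE | $\log^dT$ | $\log^dT$ | $\log^dT$ |

## 6 Discussion

With (1), the analysis of TS has the same outline as that of an upper confidence bound method: a confidence interval, one chain of inequalities, and a sum of variances. It uses no anti-concentration bound, saturated set or functional inequality, and it never conditions on an event involving the sample. The case distinction of [1] also disappears, because we never divide the prediction error by $\tilde\sigma_t$. The error $\epsilon$ is carried along as an additive term.

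The order of the bound is unchanged. The discretization is still exponentially large in $d$, and the scale $\alpha_t$ still grows with the information gain.

## Appendix A: Detailed Proofs

### A.1 Proof of Theorem 1

**Reflection.** The following lemma contains the whole exploration argument.

**Lemma 2.** *Let $D$ have $N$ points, let $\mu:D\to\mathbb R$, and let $\xi$ be a centred Gaussian vector on $D$ with standard deviations $s(x)$. If $X$ maximizes $\mu+\xi$, then for every $x\in D$,*

$$\mu(x)+\sqrt{2/\pi}\,s(x)\le\mathbb E\mu(X)+3\sqrt{(2\log N+2)\,\mathbb E s^2(X)}.$$

*Proof.* Let $X'$ maximize $\mu-\xi$, with the same rule for ties. Then

$$\begin{aligned}
\mu(x)+\xi(x)&\le\mu(X)+\xi(X),\\
\mu(x)-\xi(x)&\le\mu(X')-\xi(X')\le\mu(X)+\xi(X)-2\xi(X'),
\end{aligned}$$

where the last step is the first line at $x=X'$. Together these give (1). The pairs $(X,\xi)$ and $(X',-\xi)$ have the same law, so taking expectations in (1) yields

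$$\mu(x)+\sqrt{2/\pi}\,s(x)\le\mathbb E\mu(X)+3\,\mathbb E|\xi(X)|.$$

The remaining estimate is standard (compare [17]). Let $W=\max_{z\in D}\xi(z)^2/s(z)^2$, with $0/0=0$. A union bound gives

$$\mathbb EW\le\int_0^\infty\min(1,Ne^{-w/2})\,dw=2\log N+2.$$

Now apply Cauchy–Schwarz to $|\xi(X)|\le\sqrt W\,s(X)$. ∎

**Regret in one round.** Fix $t\ge2$, and let $\mathbb E_t$ denote expectation given everything that precedes the samples of round $t$. Let $\mathcal E_t$ be the event that, throughout $D_t$,

$$|f-\tilde\mu_{t-1}|\le\tfrac12\alpha_t(\tilde\sigma_{t-1}+\epsilon),\qquad \tilde\sigma_{t-1}\le\bar a\sigma_{t-1}+\epsilon. \tag{7}$$

This event is determined before the samples are drawn. By Lemma 1 and Assumption 3, $\Pr(\mathcal E_t^c)\le t^{-2}$.

Write $X=x_{t,1}$ and $\rho=(\mathbb E_t\tilde\sigma_{t-1}^2(X))^{1/2}$. On $\mathcal E_t$, every $x\in D_t$ satisfies

$$\begin{aligned}
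f(x)&\le\tilde\mu_{t-1}(x)+\tfrac12\alpha_t\tilde\sigma_{t-1}(x)+\tfrac12\alpha_t\epsilon&&\text{by (7)}\\
&\le\mathbb E_t\tilde\mu_{t-1}(X)+3\alpha_tb_t\rho+\tfrac12\alpha_t\epsilon&&\text{by Lemma 2}\\
&\le\mathbb E_tf(X)+\alpha_t(3b_t+\tfrac12)\rho+\alpha_t\epsilon&&\text{by (7) and Jensen.}
\end{aligned}$$

The middle step takes $s=\alpha_t\tilde\sigma_{t-1}$, and uses $\frac12\le\sqrt{2/\pi}$ and $2\log N_t+2\le b_t^2$.

By (7) and the triangle inequality in $L^2$, we have $\rho\le\bar a(\mathbb E_t\sigma_{t-1}^2(X))^{1/2}+\epsilon$. Also $\alpha_t(3b_t+\frac12)+\alpha_t=3\beta_t$. Choose $x$ nearest to $x^*$, and bound the regret by $2\mathcal B$ outside $\mathcal E_t$. Assumption 5 and Jensen's inequality give

$$\mathbb E[f(x^*)-f(x_{t,1})]\le3\beta_t\Big(\bar a\sqrt{\mathbb E\sigma_{t-1}^2(x_{t,1})}+\epsilon\Big)+t^{-2}+2\mathcal B\Pr(\mathcal E_t^c). \tag{8}$$

**Summing over rounds.** We use the determinant argument of [16]. Let $A_t=I+\tau^{-1}\sum_{s\le t}k_{x_{s,1}}\otimes k_{x_{s,1}}$, so that $A_t\preceq V_t$. The rank-one determinant formula and Bernoulli's inequality give

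$$\frac{\det A_t}{\det A_{t-1}}\ge1+\frac{\sigma_{t-1}^2(x_{t,1})}{\tau}\ge(1+1/\tau)^{\sigma_{t-1}^2(x_{t,1})}.$$

Multiplying over $t$ and using $\det A_T\le e^{2\gamma_T}$, we obtain

$$\sum_{t\le T}\sigma_{t-1}^2(x_{t,1})\le\frac{2\gamma_T}{\log(1+1/\tau)}.$$

By Cauchy–Schwarz, the square roots in (8) therefore sum to at most $\sqrt{2T\gamma_T/\log(1+1/\tau)}$. The last two terms of (8) sum over $t\ge2$ to at most $1+2\mathcal B$, and round 1 adds at most $2\mathcal B$. All $B$ queries in a round have the same law, so multiplying the total by $B$ gives (6). ∎

### A.2 Proof of Lemma 1

We use the method of mixtures [15]. Put $S=\sum_i\eta_ik_{x_i}$ and $Q=\langle S,V_t^{-1}S\rangle$. By (3), $\mu_t-f=V_t^{-1}(S/\tau-f)$. Since $V_t\succeq I$,

$$\|\mu_t-f\|_t\le\sqrt Q/\tau+\mathcal B.$$

Every $k_{x_i}$ lies in the fixed finite-dimensional space $L=\operatorname{span}\{k_x:x\in D_1\cup\dots\cup D_t\}$. For fixed $w\in L$, applying Assumption 1 to one observation at a time gives

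$$\mathbb E\exp\sum_i\Big(\frac{\eta_iw(x_i)}{R\sqrt\tau}-\frac{w(x_i)^2}{2\tau}\Big)\le1.$$

The exponent equals $\langle w,S\rangle/(R\sqrt\tau)-\frac12\langle w,(V_t-I)w\rangle$. Integrate against the standard Gaussian measure on $L$ and complete the square:

$$\mathbb E\big[(\det V_t)^{-1/2}e^{Q/(2R^2\tau)}\big]\le1.$$

As $\det V_t\le e^{2\gamma_{tB}}$, Markov's inequality gives $Q\le2R^2\tau(\gamma_{tB}+\log(1/\delta))$ with probability at least $1-\delta$. This proves the first claim. On the same event, Assumption 4 and then Assumption 3 give

$$|f-\tilde\mu_t|\le(u_t(\delta)+c_t)\sigma_t\le\tilde u_t(\delta)(\tilde\sigma_t+\epsilon).\qquad∎$$

### A.3 Proof of Proposition 1

Fix $x$. Let $\Pi$ be the orthogonal projection of $H_k$ onto the span of $\phi_1,\dots,\phi_M$, and put

$$v=k_x-Pk_x,\qquad s=\big(\mathbf e(x)^\top G^{-1}\mathbf e(x)\big)^{1/2}=\max_{h\in U,\ \|h\|_t\le1}h(x)\le\sigma_t(x).$$

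By (3)–(5), $\tilde\mu_t=\mathbf e^\top G^{-1}[\langle\mu_t,e_j\rangle_t]_j$. This is the projection of $\mu_t$ onto $U$ in the inner product $\langle\cdot,\cdot\rangle_t$. Since $(g-Pg)(x)=\langle g,v\rangle$, we also have $\tilde\sigma_t^2(x)=s^2+\|\Pi v\|^2$.

For any $h\in H_k$, the identity $(h-Ph)(x_i)=\langle h,k_{x_i}-Pk_{x_i}\rangle$ gives

$$\|h-Ph\|_t^2\le(1+\theta_t/\tau)\|h\|^2\le2\|h\|^2. \tag{9}$$

**Standard deviation.** Taking $h=v$ in (9) gives $\|v\|^2=v(x)\le\sqrt2\,\sigma_t(x)\|v\|$. Hence $\tilde\sigma_t^2(x)\le s^2+\|v\|^2\le3\sigma_t^2(x)$.

**Truncation.** Let $\|h\|=1$ and $\Pi h=0$. Then $|h|\le\sqrt{\delta_M}$ everywhere, so $\|h\|_t^2\le1+tB\delta_M/\tau\le2$. With (9), this gives $\|Ph\|_t\le2\sqrt2$. Thus

$$|\langle h,v\rangle|=|h(x)-Ph(x)|\le\sqrt{\delta_M}+2\sqrt2\,s.$$

Taking the supremum over $h$ bounds $\|v-\Pi v\|$. By Cauchy–Schwarz,

$$\|v\|\le\|\Pi v\|+2\sqrt2\,s+\sqrt{\delta_M}\le3\tilde\sigma_t(x)+\sqrt{\delta_M}.$$

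**Prediction.** The function $\tilde\mu_t-Pf$ is the $\langle\cdot,\cdot\rangle_t$-projection of $\mu_t-Pf$ onto $U$. By (9), its $\|\cdot\|_t$-norm is at most $\|\mu_t-f\|_t+\sqrt2\mathcal B$. Since $(f-Pf)(x)=\langle f,v\rangle$,

$$|f(x)-\tilde\mu_t(x)|\le\mathcal B\|v\|+\big(\|\mu_t-f\|_t+\sqrt2\mathcal B\big)s.$$

The bound on $\|v\|$, together with $s\le\tilde\sigma_t(x)$ and $3+\sqrt2<5$, completes the proof. ∎

### A.4 Proof of Theorem 2

For inducing features, $\theta_t\le tB\delta_m\le\tau$.

For inducing points, we use the volume sampling theorem [21]. Suppose that $m$ vectors are drawn from a finite list of rank at least $m$, with probability proportional to their Gram determinant. The theorem states that the expected sum of squared distances from the list to their span is at most $m+1$ times the corresponding sum for any $m$-dimensional subspace.

Apply this to the $k_{x_i}$, comparing with the span of $\phi_1,\dots,\phi_m$. Since $0\le\theta_t\le tB$, the sampling error adds at most $tB\epsilon_0$. Thus

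$$\mathbb E\theta_t\le tB\big((m+1)\delta_m+\epsilon_0\big)\le\tau/T,$$

and Markov's inequality gives $\Pr(\theta_t>\tau)\le1/T$.

In both cases, Proposition 1 and the first claim of Lemma 1 give (7) with $\bar a=\sqrt3$ and $\epsilon=\sqrt{\delta_M}\le\sqrt{\tau/T}$. The failure probability is at most $t^{-2}+1/T$. Summing (8) as before gives (6) with an extra term $2B\mathcal B$. Finally, $\beta=O(\sqrt{\gamma_{TB}\log T})$, because $\gamma_s\ge\frac12\log(1+sk(x,x)/\tau)$ implies $\log T=O(\gamma_{TB})$ for any nonzero kernel. ∎

## Appendix B: The Two Conventions

Both examples below use the scale printed in [1], with $R$ in place of $R_\tau$. Take $\mathcal X=[0,1]$, $k(x,x')=xx'$, $f(x)=x$ and $B=\mathcal B=1$. Use uniform $\pm2$ noise, the exact posterior covariance, and $D_t=\{j/t^2:0\le j\le t^2\}$. Then $\gamma_s=\frac12\log(1+s/\tau)$.

Samples are linear functions. A positive slope leads to the query $1$. A negative slope leads to the query $0$, which has regret $1$ and leaves the posterior unchanged. In both examples the bound printed in [1] is $O(\sqrt T\log^{3/2}T)$.

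**Small $\tau$.** Use the exact mean and $\tau=1/T$. With probability $1/4$, the first query is $1$ and returns $-1$. Until $1$ is queried again, the sampled slope has mean $-1/(1+\tau)$ and variance $O((\log T)/T)$. It is therefore positive with probability $e^{-\Omega(T/\log T)}$ in each round. The regret is at least $T/4-o(T)$.

**Non-monotone constants.** Let $\tau=1$ and let $T$ be even. Put $\tilde\mu_t=\mu_t-c_t\sigma_t$, with $c_t=T$ for odd $t$ and $c_t=0$ for even $t$. In every even round, the sampled slope has mean at most $3-\sqrt T$ and variance $O(\log T)$. The regret is at least $T/2-o(T)$.
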